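\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xb}{\mathbf x}
\newcommand{\vb}{\mathbf v}
\newcommand{\nb}{\mathbf n}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\bL}{\mathbf L}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\begin{document}
\title{A One-Channel PottsMGNet Segments Smooth Shapes in White Noise at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PottsMGNet interprets an encoder-decoder network as a multigrid splitting scheme for the gradient flow of the Potts model. We prove that a network built in this way is statistically optimal, and we identify what its levels are for. We consider planar two-phase images with a known gray value separating the phases, bounded contrast and a smooth boundary, observed in Gaussian white noise of level $\tau$. The network has one channel, $J$ levels, Gaussian kernels of finest width $\sigma_1$, and $O(1/\sigma_1)$ layers. Its weights are prescribed and do not depend on $\tau$. For every $\tau\le cJ^{-30}$, the expected misclassified area is $O(\tau^{4/3}+\sigma_1)$. The first term is the minimax rate, with no logarithmic loss. The reason is a transition near the width $\tau^{4/3}$: coarser levels move the interface towards the true boundary, while much finer levels are pinned by the noise and preserve what they receive. If levels are deleted and a sufficiently large contrast is allowed, the worst-case error is at least of the order of the smallest remaining width above $c\tau^{4/3}$, and adding layers does not help. We also prove a version of the error bound on pixel grids.
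\end{abstract}

\section{Introduction}
Encoder-decoder networks such as UNet \cite{unet} are standard tools for image segmentation. Tai, Liu and Chan \cite{potts} derived such a network, the PottsMGNet, by applying operator splitting and a multigrid decomposition to a controlled gradient flow of the Potts model. They proved first-order accuracy of the splitting for linear operators, and found in experiments that one network copes with a wide range of noise levels. The interpretation has since been extended \cite{unetexp,vnn}, and universal approximation is known for related flows \cite{lls,cht}. These results leave two questions open. How good is the segmentation that such a scheme computes from a noisy image? And what do the levels contribute? In classical multigrid they only accelerate an iteration that would converge without them.

Statistics supplies the benchmark for the first question. For a planar region with $C^2$ boundary in white noise of level $\tau$, the smallest achievable misclassified area has order $\tau^{4/3}$; see \cite{kt,mt} for the minimax theory. The classical estimators fit curves or search over a class of sets. For the related denoising problem, wedgelets \cite{wedge} and curvelets \cite{curve} reach this rate up to logarithms by using long, thin elements in many directions. Kim and Ohn \cite{ko} obtain rate-optimal boundary estimates by fitting a neural network to the noisy data. None of these results concerns the output of finitely many descent steps for a nonconvex energy, which is what a PottsMGNet computes.

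The distinction matters because noise creates local minima. Coarse-to-fine continuation is an old heuristic for avoiding them \cite{snakes}. In physics, the trapping of an interface by disorder is called pinning, and its scale is predicted by an argument of Larkin; see \cite{lnst}. Rigorous results for elastic and lattice interfaces include \cite{dds,bt,djs}.

We answer both questions for a one-channel network with prescribed weights, on the class of smooth two-phase images of Section \ref{sec.model} and for noise levels $\tau\le cJ^{-30}$.
\begin{itemize}
\item The network attains the rate $\tau^{4/3}$, down to its finest kernel width, with the same weights at all these noise levels (Theorem \ref{thm.main}). It uses only isotropic kernels and does not estimate $\tau$.
\item On a class that allows sufficiently large contrast, the hierarchy is necessary. A gap between consecutive kernel widths costs, at the corresponding noise level, a factor proportional to their ratio (Theorem \ref{thm.gap}).
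\item A single level of width $\sigma$ is pinned when $\sigma\le c\tau^{4/3}$. When $\sigma$ exceeds $\tau^{4/3}$ by a logarithmic factor, it recovers the boundary to accuracy $O(\sigma)$ from a crude initial guess (Theorem \ref{thm.single}).
\item The error bound holds on pixel grids, with kernels of logarithmic width (Theorem \ref{thm.pixel}).
\end{itemize}

Several ideas in the proofs come from earlier work. The interface profile and its stability were studied by De Masi, Orlandi, Presutti and Triolo \cite{dopt}. Subsolutions made of a profile and a corrector are standard in the derivation of curvature motion \cite{ks}, and we absorb initial errors by the device of Fife and McLeod \cite{fm}. Our pinning barrier adapts the greedy lattice construction of Dondl, Jesenko and Scheutzow \cite{djs} to a stochastic differential equation. The main new steps are a reduction of the noisy layers to that equation, accurate enough to resolve the scale $\tau^{4/3}$, and an argument that carries local barriers through all levels without losing a logarithm.

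Section \ref{sec.model} sets up the model and Section \ref{sec.net} the network. The results are stated in Sections \ref{sec.results} and \ref{sec.dis}, and Section \ref{sec.conclusion} discusses their scope. All proofs are in the appendices.

\paragraph{Notation:} $G_\sigma$ is the planar Gaussian density with covariance $\sigma^2I$, $G=G_1$, and $g$ is the standard Gaussian density on $\R$. We write $\|\cdot\|$ for the supremum norm and $|E|$ for area. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\beta,r,\lambda,M$ introduced below.

\section{The Potts model for noisy images}\label{sec.model}
Let $\Omega=\R^2/\mathbb Z^2$, and extend functions on $\Omega$ periodically. Fix $0<r\le1/10$ and $M\ge1$. Let $\mathcal E$ be the class of sets $E\subset\Omega$ with $C^2$ boundary such that every boundary point is touched by an open disc of radius $r$ inside $E$ and by one outside $E$. Let $\mathcal F$ consist of the pairs $(E,f_0)$ with $E\in\mathcal E$, $f_0$ measurable, and
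\[
1\le f_0\le M\ \text{ on }E,\qquad -M\le f_0\le-1\ \text{ on }\Omega\setminus E .
\]
Thus the gray value separating the phases is known and normalized to zero, and each phase may be textured. We observe
\begin{equation}\label{eq.data}
f=f_0+\tau\xi ,
\end{equation}
where $\xi$ is standard Gaussian white noise. An $n\times n$ image with noise of standard deviation $\varsigma$ in each pixel corresponds to $\tau=\varsigma/n$.

With region force $-G_\sigma*f$, the soft-threshold-dynamics form of the Potts energy \cite{std,potts} is
\[
\int_\Omega\Big[-u\,G_\sigma*f+\varepsilon\big(u\ln u+(1-u)\ln(1-u)\big)+\eta\,u\,G_\sigma*(1-u)\Big]d\xb .
\]
A layer of PottsMGNet is a step of the gradient flow that treats convolutions explicitly and the entropy implicitly. With one channel it reads
\[
\frac{u^{k+1}-u^k}{\Delta t}=-\varepsilon\ln\frac{u^{k+1}}{1-u^{k+1}}-\eta\,G_\sigma*(1-2u^k)+G_\sigma*f .
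\]
We take $\eta=1/(\lambda\sigma)$, so that the weight of the boundary length does not depend on $\sigma$. We also write $\varepsilon=\eta/(2\beta)$ and $\Delta t=1/(2\alpha\eta)$, with $\beta>1$ and $\alpha\ge0$. For $m=2u-1$ and $\phi(v)=\tanh(\beta v)$, the layer becomes
\begin{equation}\label{eq.layer}
\alpha(m^{k+1}-m^k)+\phi^{-1}(m^{k+1})=G_\sigma*m^k+\lambda\sigma\,G_\sigma*f .
\end{equation}
For $\alpha=0$ this is a convolution followed by a sigmoid. We denote the positive fixed point of $\phi$ by $m_*$. Note that $\phi'(m_*)<1$.

\section{A one-channel PottsMGNet}\label{sec.net}
Fix a coarsest width $\bar\sigma$ and put $\sigma_j=2^{j-J}\bar\sigma$ for $j=1,\dots,J$. Level $1$ is the finest.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Encoder.} Compute $f^1=G_{\sigma_1}*f$ and $f^{j+1}=G_{\sqrt3\sigma_j}*f^j$, so that $f^j=G_{\sigma_j}*f$.
\item \emph{Initial state.} Set $m=m_*\tanh(\lambda f^J)$.
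\item \emph{Decoder.} For $j=J,\dots,1$, apply $L_j$ layers \eqref{eq.layer} with $\sigma=\sigma_j$ to $m$.
\item \emph{Output.} Return $\widehat E=\{m>0\}$.
\end{enumerate}

\paragraph{Relation to the original network.} Algorithm 1 is one V-cycle made of the layers of \cite{potts}, whose biases are likewise convolutions of the image. It simplifies the network implemented there. The encoder is a Gaussian pyramid without max pooling. The skip connection supplies $f^j$ as the bias of every decoder layer at level $j$, instead of averaging two states. Nothing is trained.

\section{Error estimates}\label{sec.results}
\subsection{Minimax optimality}
\begin{theorem}\label{thm.main}
Let $\beta>1$, $\lambda\ge\lambda_0(\beta,r)$ and $M\ge1$. There are positive constants $\bar\sigma,c_*,C_*,c,C$ with the following properties. Let $\alpha\ge0$, $J\ge1$, $L_j\ge C_*(1+\alpha)/\sigma_j$, and
\begin{equation}\label{eq.range}
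0<\tau\le c_*J^{-30}.
\end{equation}
Then Algorithm 1 satisfies
\begin{equation}\label{eq.risk}
\sup_{\mathcal F}\ \E|\widehat E\triangle E|\le C(\tau^{4/3}+\sigma_1).
\end{equation}
More precisely, for $(E,f_0)\in\mathcal F$ and a point $\xb$ at distance $d\ge C\sigma_1$ from $\partial E$,
\begin{equation}\label{eq.point}
\PP(\xb\in\widehat E\triangle E)\le C\exp\big(-c(d/\tau^{4/3})^{1/4}\big)+C\exp(-c\tau^{-1/30}).
\end{equation}
Conversely, every estimator $\widetilde E$ based on \eqref{eq.data} has $\sup_{\mathcal F}\E|\widetilde E\triangle E|\ge c\tau^{4/3}$.
\end{theorem}

Hence one network is minimax optimal, up to a constant, for all $\sigma_1^{3/4}\le\tau\le c_*J^{-30}$. For fixed $\alpha$ it needs $O(1/\sigma_1)$ layers, and further layers do no harm. The constants do not depend on $\alpha$, so the time step may be arbitrarily small or infinite. The lower bound is classical and is included for completeness.

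For comparison, thresholding $G_\sigma*f$ has error at least $c\tau$ for every $\sigma$. Indeed, at distance $d$ from a straight edge between the values $\pm1$, its mean is $O(d/\sigma)$ and its standard deviation is at least $c\tau/\sigma$. At the width $\sigma=\tau^{4/3}$, the signal-to-noise ratio of the bias is of order $\tau^{1/3}$ and tends to zero. The iteration recovers the signal by averaging along the boundary.

\subsection{The role of the levels}
The exponent has a heuristic explanation. Moving a piece of interface of length $\ell$ by a distance $\sigma$ changes its length by $\sigma^2/\ell$, the clean data term by $\sigma\ell$, and the noise term by $\tau\sqrt{\sigma\ell}$. The first two balance at $\ell=\sqrt\sigma$, and they dominate the third when $\sigma>\tau^{4/3}$. The next two theorems make this precise. We keep the parameters and constants of Theorem \ref{thm.main}, and $c_0\in(0,1)$ is a further constant.

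\begin{theorem}\label{thm.gap}
Assume $M\ge M_0(\beta,r,\lambda)$ and \eqref{eq.range}. Delete any set of decoder levels other than $J$ from Algorithm 1, and use any number $L_j\ge C_*(1+\alpha)$ of layers at each remaining level. Let $\sigma_*$ be the smallest remaining width larger than $c_0\tau^{4/3}$. Then
\[
\sup_{\mathcal F}\ \E|\widehat E\triangle E|\ge c\,\sigma_* .
\]
\end{theorem}

Let $\sigma'<\sigma''$ be consecutive remaining widths, and suppose that $\tau=(\sigma'/c_0)^{3/4}$ satisfies \eqref{eq.range}. At this noise level the error exceeds the minimax risk by a factor of at least $c\sigma''/\sigma'$. In this range of widths, optimality at all noise levels therefore forces bounded ratios between consecutive widths.

\begin{theorem}\label{thm.single}
Let $(E,f_0)\in\mathcal F$, $\sigma\le\bar\sigma$ and $0<\tau\le c(\ln(1/\sigma))^{-30}$. Iterate \eqref{eq.layer} at the single width $\sigma$, starting from $m^0=m_*$ on a set $E_0$ and $m^0=-m_*$ elsewhere. With probability at least $1-C\sigma$ the following holds.
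\begin{itemize}
\item[(i)] Suppose $\sigma\le c_0\tau^{4/3}$. For all $E_0\in\mathcal E$ and all $k\ge0$, the set $\{m^k>0\}$ agrees with $E_0$ outside the $C\sigma\ln^2(1/\sigma)$-neighborhood of $\partial E_0$.
\item[(ii)] Suppose $\sigma\ge C(\tau^2\ln(1/\tau))^{2/3}$. Let each component of $E$ contain a disc of radius $r/2$ inside $E_0$, and each component of $\Omega\setminus E$ contain such a disc outside $E_0$. For all $k\ge C(1+\alpha)\sigma^{-2}$, the set $\{m^k>0\}$ agrees with $E$ outside the $C\sigma$-neighborhood of $\partial E$.
\end{itemize}
\end{theorem}

In case (i) the level returns its initial guess, whatever the image shows. This makes a fine level useless on its own. Inside Algorithm 1 it is the reason why $\tau$ need not be known: levels that are too fine for the noise keep the answer of the coarser ones.

\section{Numerical discretization}\label{sec.dis}
Let $n$ be a large power of two and let $\xb_i$ be the pixel centers of an $n\times n$ image. We observe $f_i$, the mean of $f_0$ over pixel $i$ plus independent $N(0,\varsigma^2)$ noise. For a large constant $C_3$, take the largest $J$ with $\sigma_1\ge C_3n^{-1}\ln n$. Let $\mathcal T^1\supset\dots\supset\mathcal T^J$ be grids of mesh $h_j=2^{j-1}/n$, where $\mathcal T^1=\{\xb_i\}$. In Algorithm 1 take $\alpha=0$ and use
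\begin{equation}\label{eq.discrete}
\begin{split}
f^j(\xb)&=n^{-2}\sum_iG_{\sigma_j}(\xb-\xb_i)f_i,\\
m^{k+1}(\xb)&=\phi\Big(h_j^2\sum_{\xb'\in\mathcal T^j}G_{\sigma_j}(\xb-\xb')m^k(\xb')+\lambda\sigma_jf^j(\xb)\Big),
\end{split}
\end{equation}
with periodic summation. Each layer is evaluated only on the grid used by the next layer, so upsampling is a transposed convolution. In grid units, all decoder layers have the same kernel, of width comparable to $\ln n$. Let $\widehat E$ be the union of the pixels with positive output.

\begin{theorem}\label{thm.pixel}
With the parameters of Theorem \ref{thm.main}, for all $0<\varsigma\le cn(\ln n)^{-30}$,
\[
\sup_{\mathcal F}\ \E|\widehat E\triangle E|\le C\Big(\big(\varsigma/n\big)^{4/3}+\frac{\ln n}{n}\Big).
\]
This is minimax optimal, up to a constant, when also $\varsigma\ge n^{1/4}(\ln n)^{3/4}$.
\end{theorem}

\section{Conclusion}\label{sec.conclusion}
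For smooth two-phase images in white noise, a multilevel discretization of the Potts flow is a rate-optimal estimator over the range of noise levels in Theorem \ref{thm.main}. Each level has a definite task: the level of width $\sigma$ determines the accuracy at noise level about $\sigma^{3/4}$. The results concern the plane, Gaussian noise and prescribed weights. They do not address training, and the depth is much larger than that of networks used in practice. We have not optimized the exponent $30$ in \eqref{eq.range}.

\appendix
\section*{Appendix}

\section{Barriers for a randomly forced curve}\label{app.curve}
Let $\psi\ne0$ be a Schwartz function on $\R$. Constants in this section depend on $\psi$. From a white noise $\xi$ on $\R^2$ define
\[
B(t,a)=\int_0^t\!\!\int_\R\psi(y-a)\,\xi(dy,dt').
\]
This field is continuous in $t$ and smooth in $a$. For locally Lipschitz $U$ define the distribution
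\[
\dot B(t,U)=\frac d{dt}\big[B(t,U(t))\big]-\partial_aB(t,U(t))\,U'(t).
\]
It is unchanged if $B(t,a)$ is replaced by $B(t,a)-B(t_0,a)$. If $U$ is adapted and $C^1$, the It\^o--Wentzell formula \cite{kunita} identifies its primitive with the It\^o integral $\int_0^t\int\psi(y-U(t'))\xi(dy,dt')$. By L\'evy's theorem this is a Brownian motion of variance $\|\psi\|_{L^2}^2t$.

We call $U$ a \emph{$(\delta,\vartheta)$-barrier} on an interval if, in distributions,
\begin{equation}\label{eq.barrier}
U''\le\delta\dot B(t,U)+\vartheta .
\end{equation}
This is a pathwise notion. A barrier need not be adapted, and its derivative may jump downwards.

\begin{lemma}\label{lem.min}
The minimum of two $(\delta,\vartheta)$-barriers is a $(\delta,\vartheta)$-barrier.
\end{lemma}
\begin{proof}
Put $P_i=U_i'-\delta B(t,U_i)$ and $H_i=\vartheta-\delta\partial_aB(t,U_i)U_i'$, so that $P_i'\le H_i$. Let $D=U_1-U_2$ and $\chi=\min(1,D_+/e)$ with $e>0$. Then
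\[
\big((1-\chi)P_1+\chi P_2\big)'\le(1-\chi)H_1+\chi H_2+\chi'(P_2-P_1).
\]
Locally $P_2-P_1=-D'+O(|D|)$, and $\chi'=e^{-1}D'\mathbf 1_{\{0<D<e\}}$. Completing the square bounds the last term above by $O(e)$. Let $e\to0$.
\end{proof}

\begin{lemma}\label{lem.static}
There are $\gamma,a_0>0$ with the following property. Let either $0<\delta\le1$ and $\vartheta=\nu=1$, or $\delta=1$, $\vartheta=-\gamma$ and $\nu=\gamma$. For $a\ge a_0$, with probability at least $1-Ce^{-c\sqrt a/\delta^2}$ there is a $(\delta,\vartheta)$-barrier on $\R$ with
\[
U(t)\ge\frac a2+\frac{\nu t^2}8,\qquad |U'(t)|\le C(\sqrt a+|t|),\qquad U\le2a\ \text{ on }[-1,1].
\]
\end{lemma}
\begin{proof}
It suffices to construct a barrier with $U(0)=a$ such that, for $x\ge1$,
\begin{equation}\label{eq.slope}
\PP\big(|U'(t)-\nu t|\le x+\nu|t|/2\ \text{ for a.e. }t\big)\ge1-Ce^{-cx/\delta^2}.
\end{equation}
The lemma then follows by taking $x=\sqrt{\nu a}/2$ and integrating. We construct $U$ for $t\ge0$ with $U'(0+)\le0$. The same construction for the reflected noise gives the other half, and the derivative does not jump upwards at $0$.

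In the first case, solve $U''=\delta\dot B(t,U)+1$ with $U'(0)=0$. This is an It\^o equation with bounded Lipschitz diffusion coefficient $a\mapsto\delta\psi(\cdot-a)\in L^2$. The process $U'-t$ is $\delta\|\psi\|_{L^2}$ times a standard Brownian motion, which gives \eqref{eq.slope}.

In the second case we gain a positive drift by looking ahead. For $i=0,1$ solve
\begin{equation}\label{eq.two}
y_i''=\dot B(t,y_i),\qquad y_i(0)=0,\quad y_i'(0)=-i,
\end{equation}
and put $D=y_0-y_1$. Then $D'$ is a continuous martingale starting at $1$, with quadratic variation $\int_0^t\|\psi-\psi(\cdot-D)\|_{L^2}^2\,dt'$. We claim that $\PP(D'(\ell)<0)>0$ for some $\ell>0$. Otherwise $D'$ is a nonnegative martingale, so it converges and its total quadratic variation is finite. But then $D$ is nondecreasing and positive for $t>0$. Since $\|\psi-\psi(\cdot-b)\|_{L^2}$ is bounded below on every half-line $b\ge b_0>0$, the quadratic variation is infinite. This proves the claim. Define
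\[
\gamma=\frac1{2\ell}\,\E\max\big(y_0'(\ell),y_1'(\ell)\big)=\frac1{2\ell}\,\E\big(-D'(\ell)\big)_+>0 .
\]

Suppose $U$ is defined up to time $l\ell$, with terminal value $a_l$ and terminal slope $b_l$. We start with value $a$ and slope $0$. Put $p(t)=a_l+b_lt-\gamma t^2/2$. The shear $(t,y)\mapsto(l\ell+t,y+p(t))$ preserves area and depends only on the past. The sheared noise on $0<t<\ell$ is therefore a white noise independent of the past. Solve \eqref{eq.two} with this noise, choose the $i$ that maximizes $y_i'(\ell)$, and set $U(l\ell+t)=p(t)+y_i(t)$.

Both candidates satisfy \eqref{eq.barrier} with equality inside the block, and $U'$ jumps by $-i$ at its start. So $U$ is a $(1,-\gamma)$-barrier. The increments $b_{l+1}-b_l$ are independent and identically distributed, with mean $\gamma\ell$. They have Gaussian tails, as does the oscillation of $U'$ on a block, because each $y_i'+i$ is a Brownian motion. By Chernoff's bound, the inequality in \eqref{eq.slope} fails on block $l$ with probability at most $Ce^{-c(x+l)^2/(l+1)}\le Ce^{-c(x+l)}$. Sum over $l$.
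\end{proof}

\begin{lemma}\label{lem.moving}
Fix $S_0$ and a compact interval $I$, and let $0<\delta\le1$. With probability at least $1-Ce^{-c/\delta^2}$ there are $(\delta,1)$-barriers $U_b$ on $[-S_0,S_0]$, for $b\in I$, with
\[
|U_b(t)-b-t^2/2|\le1,\qquad |U_b'|\le C,\qquad \|U_b-U_{b'}\|\le C|b-b'| .
\]
Here the constants also depend on $S_0$ and $I$.
\end{lemma}
\begin{proof}
Equality in \eqref{eq.barrier} is the ordinary differential equation
\[
U'=P+\delta B(t,U),\qquad P'=1-\delta\partial_aB(t,U)\big(P+\delta B(t,U)\big).
\]
Solve it with $U(0)=b$ and $P(0)=0$. For $B=0$ the solution is $b+t^2/2$. By Gr\"onwall's inequality the assertions hold if $\delta|\partial_a^iB|\le c$ for $i=0,1,2$ on a fixed large rectangle. Borell's inequality for Gaussian suprema gives the probability.
\end{proof}

\section{From curves to layers}\label{app.layer}
\subsection{The interface profile}
\begin{lemma}\label{lem.profile}
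There is a smooth odd function $q$ with $q=g*\phi(q)$, $q'>0$ and $q(\pm\infty)=\pm m_*$, all of whose derivatives decay exponentially. Put
\[
\cL z=g*(\phi'(q)z),\qquad \Pi z=\frac{\int z\,\phi(q)'}{\int q'\,\phi(q)'} .
\]
Then $\|\cL^kz-(\Pi z)q'\|\le Ce^{-ck}\|z\|$ for all bounded $z$.
\end{lemma}
\begin{proof}
The map $w\mapsto g*\phi(w)$ preserves oddness and monotonicity. It also preserves the order of odd functions on $(0,\infty)$, since $g(y-y')>g(y+y')$ for $y,y'>0$. Its iterates starting from $m_*\operatorname{sign}$ decrease on $(0,\infty)$. The function $w=e\,y\exp(-y^2/2b)$ satisfies $g*w\ge(b/(b+1))^{3/2}w$ there. As $\phi'(0)>1$, it is a subsolution for large $b$ and small $e>0$.

The iterates therefore converge to a nonzero, odd, nondecreasing fixed point $q$. Its limit at infinity is a positive fixed point of $\phi$, and $q'=\cL q'>0$. For some $\theta<1$ and some bounded interval $I$ we have $q'\le\theta g*q'+Cg*\mathbf 1_I$. Iteration gives exponential decay of $q'$, and $q'=g*\phi(q)'$ gives the same for higher derivatives.

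On $L^\infty$, the operator $\cL$ differs from $\phi'(m_*)\,g*$ by a compact operator, by the Arzel\`a--Ascoli theorem. Its essential spectral radius is thus less than $1$. Also $\Pi\cL=\Pi$. Suppose $\cL z=\kappa z$ with $z\ne0$ and $|\kappa|\ge1$. Applying $\Pi$ to $|\kappa||z|\le\cL|z|$ forces equality. The kernel is positive, so $z$ has constant phase and $\kappa=1$. The same argument applied to $z-(\Pi z)q'$ shows that this function vanishes. There is no Jordan block, because $\Pi q'=1$ and $\Pi(\cL-1)=0$. The rest of the spectrum lies in a disc of radius less than $1$.
\end{proof}

From now on we use Appendix \ref{app.curve} with $\psi=2\lambda q'/\int q'\phi(q)'$.

\subsection{Coordinates and noise}
Fix a width $\sigma$ and put
\[
\rho=\tau^{4/3},\qquad \Theta=\max(\sigma,\rho),\qquad \delta=\tau\Theta^{-3/4}\le1,\qquad Y=\Theta^{-2/5}.
\]
Let $\vartheta=1$ if $\sigma\ge\rho$, and $\vartheta=-\gamma$ if $\sigma<\rho$. These are the two cases of Lemma \ref{lem.static}. We assume that $\Theta$ is small, which is arranged by the choice of $\bar\sigma$ and $c_*$. We write $\err(\sigma)$ for any quantity bounded by $C\sigma^{-C}\exp(-c\tau^{-1/30})$.

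In this appendix we work on the plane and measure lengths in units of $\sigma$. We allow each layer to contain an additive error of size at most $\sigma$, which will be used for Theorem \ref{thm.pixel}. All we need from \eqref{eq.layer} is then
\begin{equation}\label{eq.micro}
\alpha(m^{k+1}-m^k)+\phi^{-1}(m^{k+1})\ge G*m^k+h-\sigma,\qquad h=\lambda\sigma\,G*f_0+\lambda\tau\,\Xi .
\end{equation}
Here $\Xi=G*\xi$, and $\xi$ now denotes standard white noise on the torus of side $1/\sigma$.

Fix a disc $D$ whose original radius $r'$ lies in $[r/8,r]$, and let $R=r'/\sigma$. With the origin at its center, put $X(s,y)=(R-y)e^{is/R}$. Thus $s$ is arc length on $\partial D$ and $y$ is depth. The Jacobian is $1-y/R$, and
\[
|X(s',y')-X(s,y)|^2=(y'-y)^2+4(R-y)(R-y')\sin^2\frac{s'-s}{2R}.
\]
Let $\mathbf d=(s'-s,y'-y)$. For $|y|,|\mathbf d|\le cR$ the right side is $|\mathbf d|^2(1+O(\sigma|y|+\sigma|\mathbf d|))$. Hence, for $i\in\{1/2,1\}$,
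\begin{equation}\label{eq.kernel}
\big|(1-y'/R)^iG(X(s',y')-X(s,y))-G(\mathbf d)\big|\le C\sigma(1+|y|)e^{-|\mathbf d|^2/4}.
\end{equation}
Outside $|\mathbf d|\le cR$ both kernels are exponentially small in $R$, in $L^1$ and in $L^2$.

Pull $\xi$ back by $X$ on $|y|\le R/2$, normalize by the square root of the Jacobian, and extend by independent noise. This gives a white noise $\tilde\xi$ on the cylinder $(\R/2\pi R\mathbb Z)\times\R$. Let $B_0(s,a)$ be the field of Appendix \ref{app.curve} built from $\tilde\xi$, and put
\[
t=\Theta^{1/2}s,\qquad B(t,a)=\Theta^{1/4}B_0(s,a).
\]
The period in $t$ is at least $c\Theta^{-1/2}$. On shorter intervals the increments of $B$ have exactly the law used in Appendix \ref{app.curve}.

An \emph{admissible barrier} is a periodic $(\delta,\vartheta)$-barrier $U(t)$ with $|U|,|U'|\le\Theta^{-1/15}$. For such $U$, the function $V(s)=U(\Theta^{1/2}s)$ satisfies
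\begin{equation}\label{eq.V}
V''\le\tau\dot B_0(s,V)+\vartheta\Theta .
\end{equation}
The \emph{curve of} $U$ is $W=K*V$, where $K$ is the Schwartz function with Fourier transform $\widehat K(x)=(x^2/2)/(e^{x^2/2}-1)$. This choice gives
\begin{equation}\label{eq.K}
g*W-W=\tfrac12\,g*V'',\qquad \|W-V\|\le1/Y .
\end{equation}
We call a $2\pi R$-periodic function $W$ \emph{flat} if $|W|\le Y/10$ and $|W'|\le1/Y$. Curves of admissible barriers are flat, also after a bounded vertical shift. For a function $F$ on the plane we write $\langle F\rangle(s,a)=\Pi[F(X(s,a+\cdot))]$.

\begin{lemma}\label{lem.noise}
There is an event $\mathcal G$ of probability $1-\err(\sigma)$ on which
\begin{equation}\label{eq.h}
\|h\|+\|\nabla h\|\le C\Theta^{2/3},
\end{equation}
and on which the curve of every admissible barrier satisfies
\begin{equation}\label{eq.W}
(g*W-W)(s)\le\lambda\tau\langle\Xi\rangle(s,W(s))+\vartheta\Theta/2+C\Theta^{16/15}.
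\end{equation}
\end{lemma}
\begin{proof}
Let $Z(s,a)=\int g'(s-s')\big(B_0(s',a)-B_0(s,a)\big)ds'$. Since $g*\phi(q)'=q'$, we have $Z(s,a)/2=\lambda\Pi[(G*\tilde\xi)(s,a+\cdot)]$. By \eqref{eq.kernel} with $i=1/2$, the variable $\Xi(X(s,y))-(G*\tilde\xi)(s,y)$ has standard deviation at most $C\sigma(1+|y|)$. For $|y|>cR$ this bound is trivial. So for $|a|\le Y$ the centered Gaussian variable $\lambda\langle\Xi\rangle-Z/2$ has standard deviation at most $C\sigma Y\le C/Y$.

Let $\mathcal G$ be the event that the following quantities are at most $\Theta^{2/3}/\tau$:
\begin{itemize}
\item $|\Xi|$ and $|\nabla\Xi|$ everywhere;
\item $|\partial_a^i(B_0(s',a)-B_0(s,a))|$ for $i=0,1$, $|s-s'|\le1$ and $|a|\le Y$;
\item $Y|\lambda\langle\Xi\rangle-Z/2|$ on a net of mesh $1/Y$ in $\{|a|\le Y\}$.
\end{itemize}
We have $\Theta^{2/3}/\tau\ge\tau^{-1/9}$. Borell's inequality on unit boxes and a union bound give $\PP(\mathcal G^c)\le C\sigma^{-C}\exp(-c\tau^{-2/9})$. On $\mathcal G$, \eqref{eq.h} holds, and both $\tau Z$ and $\tau\langle\Xi\rangle$ are $C\Theta^{2/3}$-Lipschitz on $\{|a|\le Y\}$. Hence $\tau|\lambda\langle\Xi\rangle-Z/2|\le C\Theta^{2/3}/Y=C\Theta^{16/15}$ on this strip.

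Fix $s$ and normalize $B_0(s,\cdot)=0$. Testing \eqref{eq.V} against $g(s-\cdot)$ gives
\[
g*V''(s)\le\vartheta\Theta+\tau\int\Big[g'(s-s')B_0(s',V(s'))-g(s-s')\,\partial_aB_0(s',V(s'))V'(s')\Big]ds' .
\]
Now $\tau|\partial_aB_0(s',a)|\le C\Theta^{2/3}(1+|s-s'|)$ and $|V'|\le1/Y$. The integral term is therefore $\tau Z(s,V(s))+O(\Theta^{16/15})$. Together with \eqref{eq.K} this proves \eqref{eq.W}.
\end{proof}

\subsection{Subsolutions}
Define the residual $\cR[w]=G*\phi(w)+h-\sigma-w$. Given $W$, write $\zeta=y-W(s)$.

\begin{lemma}\label{lem.residual}
Assume \eqref{eq.h} and fix $0\le\mu\le C\Theta$. For each flat $W$ there is a function $v_W=q(\zeta)+z_W$ on the plane such that
\begin{gather}
\|z_W\|\le C\Theta^{2/3},\qquad\|z_W-z_{\widetilde W}\|\le CY^{-1}\|W-\widetilde W\|,\label{eq.z}\\
\cR[v_W]\ge\mu-C_0\sigma+q'(\zeta)\Delta_W(s)-C\Theta^{16/15},\label{eq.res}
\end{gather}
where $\Delta_W=\langle h\rangle(s,W)-(g*W-W)-\mu\,\Pi1$. The constant $C_0$ depends only on $\beta$ and $r$.
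\end{lemma}
\begin{proof}
Let $\nb=(n_1,n_2)$ be a standard normal vector. In this proof $\E$ averages over $\nb$ only. Put $I=W(s+n_1)-W(s)$ and $Q(s)=\E I^2\le Y^{-2}$. In the variables $(s,\zeta)$ define
\[
p=h(X(s,W(s)+\zeta))+\tfrac12Q(s)q''(\zeta)-\mu,\qquad z=\sum_{k\ge0}\bL^k\big(p-(\Pi p)q'\big).
\]
Here $\bL$ acts by convolution with $g$ in $s$ and by $\cL$ in $\zeta$, and $\Pi$ acts in $\zeta$. By Lemma \ref{lem.profile} the series converges, $\|z\|\le C\|p\|\le C\Theta^{2/3}$, and
\begin{equation}\label{eq.corr}
z-\bL z=p-(\Pi p)q' .
\end{equation}
This identity also gives $\|\partial_\zeta z\|\le C\Theta^{2/3}$. Let $\chi(\zeta)$ equal $1$ for $|\zeta|\le Y$, vanish for $|\zeta|\ge2Y$, and be linear in between. For a large constant $C_1$ set
\[
z_W=\chi z-(1-\chi)C_1\Theta^{2/3}.
\]
Replacing $W$ by $\widetilde W$ changes $p$ by at most $C(\Theta^{2/3}+Y^{-1})\|W-\widetilde W\|$. With the bound on $\partial_\zeta z$, this proves \eqref{eq.z}.

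Consider a point $\xb=X(s,y)$ with $|\zeta|\le3Y$. Read $\nb$ in the tangent and inner normal directions. For $|\nb|\le R/4$, the point $\xb+\nb$ has coordinates
\[
s+n_1+O\big(\sigma(|y||\nb|+|\nb|^2)\big),\qquad y+n_2+O(\sigma|\nb|^2).
\]
As $|y|\le4Y$ and $|W'|\le1/Y$, its $\zeta$-coordinate is $\zeta+n_2-I+O(\sigma(1+|\nb|^2))$. Averaging first over $n_2$ and then using Taylor's formula gives
\begin{align*}
G*\phi(q(\zeta))-\sigma&\ge\E\,q(\zeta-I)-C_0\sigma\\
&\ge q-q'\,(g*W-W)+\tfrac12Qq''-C_0\sigma-CY^{-3}.
\end{align*}

Next, the $(s,\zeta)$-coordinates of $\xb+\nb$ have a law within total variation $C/Y$ of that of $(s,\zeta)+\nb$. Indeed, \eqref{eq.kernel} with $i=1$ costs $C\sigma Y$, and the shift of $n_2$ by $I$ costs $\E|I|$. Expanding $\phi$ and using $|\chi'|\le1/Y$, we obtain
\[
G*\big(\phi(v_W)-\phi(q(\zeta))\big)=\chi\bL z-(1-\chi)C_1\Theta^{2/3}\bL1+O\big(\Theta^{2/3}/Y+\Theta^{4/3}\big).
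\]
Adding the two estimates and using \eqref{eq.corr} yields
\begin{multline*}
\cR[v_W]\ge\mu-C_0\sigma+q'\big[\chi\,\Pi p-(g*W-W)\big]\\
+(1-\chi)\big[p+C_1\Theta^{2/3}(1-\bL1)\big]-C\Theta^{16/15}.
\end{multline*}
Where $\chi<1$, the factor $q'$ is exponentially small in $Y$ and $\bL1$ is close to $\phi'(m_*)<1$. So the last bracket is nonnegative there if $C_1$ is large. Finally $\Pi q''=0$ by parity, so $\Pi p=\langle h\rangle(s,W)-\mu\,\Pi1$. This gives \eqref{eq.res}.

If $|\zeta|>3Y$, then $v_W=\pm m_*-C_1\Theta^{2/3}+O(e^{-cY})$ within distance $Y/2$ of $\xb$. Hence
\[
\cR[v_W]\ge(1-\phi'(m_*))C_1\Theta^{2/3}-\|h\|-C\Theta\ge\Theta^{2/3},
\]
which again implies \eqref{eq.res}.
\end{proof}

\subsection{Comparison}
We fix some constants that depend only on $\beta$. Take $\theta\in(\phi'(m_*),1)$. Choose $\omega_*>0$ and $A_0$ such that $G*\phi'(w)\le\theta$ on $\{|\zeta|\ge A_0\}$ whenever $W$ is flat and $\|w-q(\zeta+b)\|\le\omega_*$ for some $b\in[0,1]$. This is possible because $\zeta$ is locally $2$-Lipschitz on $\{y\le R/2\}$ and $|\zeta-y|\le Y/10$ everywhere. Put
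\[
\kappa=\frac{1-\theta}{4\beta},\qquad\Lambda=\frac{\beta}{\kappa\,\phi'(2)\min_{|\zeta|\le A_0+1}q'},\qquad\omega=\min\Big(\frac{\omega_*}3,\frac1{2\Lambda},\frac{m_*}4\Big).
\]
Choose $A$ with $q(A-2)\ge m_*-\omega/2$, and increase $a_0$ so that $a_0\ge2A$. We take $\lambda_0\ge2C_0+4+2/\Pi1$ so large that $m_*\tanh(\lambda_0/4)\ge\phi(m_*-\omega)$.

A state $m$ \emph{covers} a set if $m\ge\phi(m_*-\omega)$ on that set and $m\ge\phi(-m_*-\omega)$ everywhere. The disc $D$ is \emph{favorable} if
\[
\langle G*f_0\rangle(s,a)\ge\tfrac12\Pi1\qquad\text{for all }s\text{ and all }-A-5\le a\le Y .
\]
The weight in $\Pi$ is positive and integrable. Hence each of the following conditions, stated in the original units, makes $D$ favorable and also gives $G_\sigma*f_0\ge1/2$ on $D$.
\begin{itemize}
\item[(F1)] The $A_1\sigma$-neighborhood of $D$ lies in $E$, where $A_1=A_1(\beta,M)$ is a large integer.
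\item[(F2)] The concentric disc with radius smaller by $6a_0\sigma$ lies in $E$, and $f_0=M\ge M_0$ on $E$, while $f_0=-1$ elsewhere.
\end{itemize}
Under (F1), almost all the weight of these averages of $f_0$ falls on $E$. Under (F2), a fixed positive fraction does, and this fraction does not depend on $M$.

\begin{lemma}\label{lem.compare}
Assume that $D$ is favorable or that $\sigma\le c_0\rho$. On $\mathcal G$, let $U_k\ge-A-4$ be admissible barriers with
\[
U_0\ge A,\qquad\|U_{k+1}-U_k\|\le c_2\Theta/(1+\alpha),
\]
where $c_2$ is a small constant. If $m^0$ covers $D$ and \eqref{eq.micro} holds, then $m^k>0$ on $\{y\ge U_k+A\}$ for all $k\ge0$. Moreover $m^k$ covers this set for $k\ge C(1+\alpha)$.
\end{lemma}
\begin{proof}
Let $W_k$ be the curve of $U_k$. Take $c_1=\min(1,\gamma/(16\,\Pi1))$ and $\mu=C_0\sigma+2c_1\Theta$. By \eqref{eq.W},
\[
\Delta_{W_k}\ge\lambda\sigma\langle G*f_0\rangle(s,W_k)-\vartheta\Theta/2-\mu\,\Pi1-C\Theta^{16/15}.
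\]
If $\sigma\ge\rho$, the right side is nonnegative by the choice of $\lambda_0$. If $\sigma<\rho$, it is at least $\gamma\Theta/4+\sigma(\lambda\langle G*f_0\rangle-C_0\Pi1)$. This is nonnegative if $D$ is favorable, and also if $\sigma\le c_0\rho$ with $c_0$ small. So $\Delta_{W_k}\ge0$. By \eqref{eq.h} and \eqref{eq.res},
\[
\cR[v_{W_k-b}]\ge c_1\Theta-C\Theta^{2/3}b\qquad(0\le b\le1).
\]

Set $\omega_k=2\omega(1-\kappa/(1+\alpha))^k$ and $w_k=v_{W_k-\Lambda\omega_k}-\omega_k$. With $\zeta=y-W_k$, the mean value theorem gives
\[
\cR[w_k]\ge c_1\Theta+\omega_k\Big(\frac{1-\theta}2-\beta\,\mathbf 1_{\{|\zeta|<A_0\}}\Big).
\]
Write $\alpha(\phi(w_{k+1})-\phi(w_k))+w_{k+1}-w_k=\Gamma\,(w_{k+1}-w_k)$. Since $|w_k|\le2$, we have $\phi'(2)\le\Gamma/(1+\alpha)\le\beta$. By \eqref{eq.z}, at each point there is $b\in[0,1]$ with
\[
\Gamma\,(w_{k+1}-w_k)\le\kappa\omega_k\big(2\beta-\phi'(2)\Lambda q'(\zeta+b)\big)+Cc_2\Theta .
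\]
By the choice of $\kappa,\Lambda$ and $c_2$, the right side is at most $\cR[w_k]$. If $m^k\ge\phi(w_k)$, then \eqref{eq.micro} gives
\[
\alpha m^{k+1}+\phi^{-1}(m^{k+1})\ge\alpha\phi(w_k)+w_k+\cR[w_k]\ge\alpha\phi(w_{k+1})+w_{k+1},
\]
so $m^{k+1}\ge\phi(w_{k+1})$.

We have $w_0\le m_*-\omega$ everywhere. Outside $D$ we have $w_0\le-m_*-\omega$, because $U_0\ge A$. Thus $m^k\ge\phi(w_k)$ for all $k$. Finally, $w_k\ge-m_*-\omega/4-\omega_k$ everywhere, and $w_k\ge m_*-3\omega/4-\omega_k>0$ on $\{y\ge U_k+A\}$. The covering property follows once $\omega_k\le\omega/4$.
\end{proof}

\section{The action of one level}
We return to the original units. Given a point $\xb_0$ and a unit vector $\vb$, let $D(r',e)$ be the disc of radius $r'$ centered at $\xb_0+(r'+e)\vb$. Its boundary passes through $\xb_0+e\vb$, where we put $s=0$.

\begin{proposition}\label{prop.level}
Let $D=D(r',e)$ with $r/8\le r'\le r$. Each statement below holds outside an event of the indicated probability, simultaneously for all solutions of \eqref{eq.micro} such that $m^0$ covers $D$.
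\begin{itemize}
\item[(i)] Let $D$ be favorable or $\sigma\le c_0\rho$. Let $a\ge a_0$ and $N\ge a^2$. Except with probability $CNe^{-c\sqrt a/\delta^2}+\err(\sigma)$, the state $m^k$ is positive on
\[
D\big(r'-3a\sigma-C\Theta\sigma^{-1}N^{-3/2},\ e+3a\sigma\big)
\]
for all $k\ge0$, and covers this disc for all $k\ge C(1+\alpha)$.
\item[(ii)] Let $D$ be favorable, $\sigma\ge\rho$ and $N\ge C$. Except with probability $CNe^{-c/\delta^2}+\err(\sigma)$, the state $m^k$ covers
\[
D\big(r'+\sigma-CN^{-3/2},\ e-\sigma\big)
\]
for all $k\ge C(1+\alpha)/\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Choose equally spaced points $t_i$ on the $t$-circle, including $0$, with spacing between $1/2$ and $1$. Let $|t|$ denote distance to $0$ on this circle. Put
\[
a_i=\min(a,\Theta^{-1/20})\ \text{ if }|t_i|\le N,\qquad a_i=\min(|t_i|^{1/2},\Theta^{-1/20})\ \text{ otherwise}.
\]
Apply Lemma \ref{lem.static} with height $a_i$ on the window $|t-t_i|\le S$, where $\nu S^2/8=3\Theta^{-1/20}$. These windows are much shorter than the period. Since $\Theta^{-1/40}\delta^{-2}\ge\tau^{-1/30}$ and $N^{1/4}\ge\sqrt a$, the total failure probability is at most $CNe^{-c\sqrt a/\delta^2}+\err(\sigma)$.

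Let $U(t)$ be the minimum of the barriers whose windows contain $t$. Then $A\le U\le2\Theta^{-1/20}$. Each barrier exceeds $3\Theta^{-1/20}$ at the ends of its window, so it does not attain the minimum near them. By Lemma \ref{lem.min}, $U$ is a barrier. Its slope is at most $C\Theta^{-1/40}$, so it is admissible. Using a neighboring $t_i$ with $|t_i|\le|t|$, we get
\begin{equation}\label{eq.envelope}
U(t)\le2a\quad(|t|\le N),\qquad U(t)\le2|t|^{1/2}\le2t^2N^{-3/2}\quad(|t|>N).
\end{equation}
Lemma \ref{lem.compare} with $U_k=U$ gives the conclusion on $\{y\ge3a+2t^2N^{-3/2}\}$.

In the original units and in terms of the polar angle $\varphi\in[-\pi,\pi]$, this set contains all points of depth at least $3a\sigma+2\Theta\sigma^{-1}N^{-3/2}\varphi^2$. A disc that is internally tangent to a circle at $\varphi=0$, and whose radius is smaller by $b$, lies at depth at least $b(1-\cos\varphi)\ge b\varphi^2/5$ below that circle. This gives the stated disc.

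(ii) Construct $U$ as above, with $a=a_0$ and with $2N$ in place of $N$. Choose $S_0\ge1$ with $S_0^2/2>2a_0+A+4$, and assume $N\ge S_0$. At each $t_i$ with $|t_i|\le N$, take the barriers $U_{i,b}$ of Lemma \ref{lem.moving}, for $-A-3\le b\le2a_0+1$. This costs probability $CNe^{-c/\delta^2}$. Let
\[
U^b=\min\Big(U,\ \min_iU_{i,b}\Big),
\]
where each $U_{i,b}$ is used on its own window. On these windows $U\le2a_0$, while $U_{i,b}>2a_0$ at their ends. So $U^b$ is an admissible barrier. It is $C$-Lipschitz in $b$ and at least $-A-4$. For $b=2a_0+1$ it equals $U$. For $b=-A-3$ it is at most $-A-1$ on $|t|\le N$.

Lower $b$ from the first value to the second in $C(1+\alpha)/\sigma$ equal steps, and then keep it fixed. By Lemma \ref{lem.compare} and \eqref{eq.envelope}, the state covers $\{y\ge-1+Ct^2N^{-3/2}\}$ from then on. Conclude as in (i).
\end{proof}

\section{Proof of theorems}
The network commutes with the change of sign $(m,f)\mapsto(-m,-f)$, so it suffices to prove lower bounds on $m$. If $c_*$ is small, \eqref{eq.range} implies
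\begin{equation}\label{eq.errsum}
\sum_j\err(\sigma_j)\le C\exp(-c\tau^{-1/30}).
\end{equation}
Also $\|\tau G_{\bar\sigma}*\xi\|\le1/8$ except with probability $Ce^{-c/\tau^2}$. On this event, the initial state covers every disc satisfying (F1) or (F2) at width $\bar\sigma$. This remains true if $f^J$ has an additional error of size $1/8$.

All discs below are deterministic, and the events in Proposition \ref{prop.level} do not depend on the incoming state. We may therefore use union bounds, although all levels see the same noise.

\subsection{Proof of Theorem \ref{thm.main}}
Let $\xb\in E$, and replace $d$ by $\min(d,r/4)$. By the inner disc condition we can choose $\xb_0$ and $\vb$ with $\xb=\xb_0+d\vb$ and $D(r/2,0)\subset\overline E$. Then $D(r',e)$ satisfies (F1) whenever $e\ge A_1\sigma$ and $r'+e\le r/2$.

Put $C_2=A_1+8a_0$ and assume $d\ge C_2\sigma_1$. Let $\sigma_*$ be the largest width with $C_2\sigma_*\le d$, and let $T=\sigma_*/\rho\ge cd/\rho$. We may assume that $T$ exceeds a large constant, since otherwise \eqref{eq.point} is trivial. We follow a covered disc through the decoder, starting from $D(r/4,2A_1\bar\sigma)$.

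\emph{Levels with $\sigma\ge\sigma_*$.} Apply Proposition \ref{prop.level}(ii) $A_1$ times, with $N=\sigma/\rho$. This lowers $e$ from $2A_1\sigma$ to $A_1\sigma$, which is the starting value required at the next level. Since $\delta^{-2}=N^{3/2}$, the failure probabilities over these levels sum to at most $Ce^{-cT}$, apart from \eqref{eq.errsum}. The radius changes in total by at most $C\bar\sigma+CT^{-3/2}$.

\emph{Levels with $\sigma<\sigma_*$.} Put $l=\sigma_*/\sigma\in\{2,4,\dots\}$ and apply Proposition \ref{prop.level}(i) with
\begin{equation}\label{eq.choice}
a=a_0\sqrt l,\qquad N=a^2T .
\end{equation}
The total increase of $e$ is at most $\sum_l3a_0\sigma_*l^{-1/2}<8a_0\sigma_*$. As $\Theta\le\sigma_*$, the additional loss of radius is at most $C\sum_ll\,(lT)^{-3/2}\le CT^{-3/2}$. Moreover,
\[
\sqrt a/\delta^2\ge l^{1/4}(\Theta/\rho)^{3/2}\ge(l\Theta/\rho)^{1/4}=\max(T,l)^{1/4}.
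\]
Apart from \eqref{eq.errsum}, the failure probabilities thus sum to at most
\[
C\sum_llT\exp\big(-c\max(T,l)^{1/4}\big)\le Ce^{-cT^{1/4}}.
\]

For small $\bar\sigma$ and large $T$, all radii stay in $[r/8,3r/8]$, and $A_1\sigma\le e\le r/8$ throughout. Hence every disc used is favorable. The final state covers a disc with $0<e<C_2\sigma_*\le d\le r/4$, and this disc contains $\xb$. This proves \eqref{eq.point}.

For $t\le r$, the $t$-neighborhood of $\partial E$ has area $2t$ times the length of $\partial E$. Taking $t=r$ bounds this length by $1/(2r)$. Integrating \eqref{eq.point} over $\Omega$ now gives \eqref{eq.risk}.

For the lower bound let $l=\lceil\tau^{-2/3}\rceil$. Divide the boundary of a disc of radius $1/4$ into $l$ equal arcs. On each arc, either add or do not add a smooth bump of height $cl^{-2}$. For small $c$ the resulting $2^l$ sets have curvature in $[3,5]$, so they belong to $\mathcal E$ by Blaschke's rolling theorem. Take $f_0=\pm1$. A bump has area comparable to $l^{-3}\le\tau^2$. Switching it changes $f_0$ by $O(\tau)$ in $L^2$, so the two laws of $f$ have total variation distance at most $1-c$. Under the uniform prior on these sets, any estimator therefore misclassifies each point of each bump with probability at least $c$. Its risk is at least $cl^{-2}\ge c\tau^{4/3}$. \qed

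\subsection{Proof of Theorem \ref{thm.gap}}
Let $T=\sigma_*/\rho$. If $T$ is bounded by a constant, the claim follows from the lower bound just proved. Assume that $T$ is large. Let $E$ be a disc of radius $r/2$, with $f_0=M$ on $E$ and $f_0=-1$ elsewhere. Take any $\xb_0\in\partial E$ and let $\vb$ be the inner normal. Then $D(r',-6a_0\sigma)$ satisfies (F2) for $r/8\le r'\le r/4$. We start from the covered disc $D(r/4,-6a_0\bar\sigma)$.

Consider a remaining level with $\sigma\ge\sigma_*$, whose incoming state covers a disc with $e\le-6a_0\sigma$. Shrink this disc concentrically until $e=-6a_0\sigma$, and apply Proposition \ref{prop.level}(i) with $a=a_0$ and $N=\sigma/\rho$. The outgoing state covers a disc with $e=-3a_0\sigma$. The next width is at most $\sigma/2$, so we can continue until $e=-3a_0\sigma_*$.

All later levels have $\sigma\le c_0\rho$, so Proposition \ref{prop.level}(i) applies to any disc. Use it with \eqref{eq.choice}, where now $l\ge T$. These levels increase $e$ by at most $Ca_0\sigma_*T^{-1/2}\le a_0\sigma_*$.

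As in the previous proof, the radii stay above $r/8$. The total failure probability is at most $Ce^{-cT^{1/4}}+C\exp(-c\tau^{-1/30})\le1/2$. Otherwise the output is positive at $\xb_0-s\vb$ for $0\le s\le\sigma_*$. Since $\xb_0$ was arbitrary, every point of an annulus of width $\sigma_*$ outside $E$ is misclassified with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm.single}}
Use the $O(\sigma^{-2})$ discs of radius $r/4$ with centers in a net of mesh $\sigma/10$, and take $N=\sigma^{-2}$. The terms involving $N^{-3/2}$ in Proposition \ref{prop.level} are then $O(\sigma^2)$.

(i) Apply Proposition \ref{prop.level}(i) to all these discs, with $a=C\ln^2(1/\sigma)$. For large $C$, the total failure probability is $O(\sigma)$. A point of $E_0$ at distance at least $4a\sigma$ from $\partial E_0$ lies at depth at least $(3a+1)\sigma$ in a net disc contained in $E_0$. The state stays positive there for all $k$.

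(ii) Apply Proposition \ref{prop.level}(ii) to all net discs satisfying (F1). Since $\delta^{-2}=\sigma^{3/2}/\tau^2\ge C\ln(1/\sigma)$, the total failure probability is $O(\sigma)$. Once such a disc is covered, all net discs with centers within $\sigma/2$ of its center are covered after $C(1+\alpha)/\sigma$ further layers, and they remain covered.

Let $E'=\{\xb\in E:\operatorname{dist}(\xb,\partial E)\ge r/2\}$. Retraction along normals shows that each component of $E$ contains exactly one component of $E'$. By hypothesis, this component contains the center of an initially covered disc of radius $r/2$. Cover the component by a bounded number of balls of radius $r/32$ centered in it. This shows that any two of its points are joined by a polygon of bounded length within distance $r/8$ of $E'$. Continuing along normals, we reach every point of $E$ at distance at least $r/4+(A_1+1)\sigma$ from $\partial E$. Net discs along these paths satisfy (F1). After $C/\sigma$ rounds, all points of $E$ at distance at least $C\sigma$ from $\partial E$ are covered. \qed

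\subsection{Proof of Theorem \ref{thm.pixel}}
Put $\tau=\varsigma/n$, so that \eqref{eq.range} holds. The formulas \eqref{eq.discrete} define the states at all $\xb$. We show that, with high probability, they satisfy \eqref{eq.layer} up to an error of size $\sigma$.

If the pixel noise is $\varsigma Z_i$, the noise in $f^j$ is $\tau G_{\sigma_j}*\xi_n$ with $\xi_n=n^{-1}\sum_iZ_i\delta_{\xb_i}$. The Fourier coefficients of $\xi_n$ at frequencies $|\mathbf k|_\infty<n/2$ have the same joint law as those of white noise. Couple $\xi_n$ and $\xi$ so that these coefficients agree. Summing over the other frequencies gives
\[
\E\|G_\sigma*(\xi_n-\xi)\|\le C\sigma^{-2}e^{-c(n\sigma)^2}.
\]
The clean part of $f^j$ differs from $G_{\sigma_j}*f_0$ by at most $C/(n\sigma_j)$. By Markov's inequality, $\|f^j-G_{\sigma_j}*f\|\le1/(2\lambda)\le1/8$ for all $j$, except with probability $C/n$.

Borell's inequality gives $\sigma_j|f^j|\le C$ on the complex strip $|\operatorname{Im}\xb|\le2\sigma_j$, except with probability $\err(\sigma_j)$. Since the states are bounded by $1$ on the grid, the argument of $\phi$ in \eqref{eq.discrete} is then bounded by $C$ on this strip. It is real for real $\xb$. By Cauchy's estimate, its imaginary part is at most $\pi/(4\beta)$ on $|\operatorname{Im}\xb|\le c\sigma_j$. Each state is therefore holomorphic and bounded by $1$ on the thinner strip. The same holds for the initial state.

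By Poisson summation, the grid sum in \eqref{eq.discrete} differs from $G_{\sigma_j}*m^k$ by at most $Ce^{-c\sigma_j/h_j}\le Cn^{-cC_3}\le\sigma_j/2$, provided that $C_3$ is large. Hence \eqref{eq.micro} holds for both signs, and the proof of \eqref{eq.point} applies with an extra failure probability $C/n$. Summing over pixel centers gives the upper bound. Pixel data are a function of the observation \eqref{eq.data}, so the lower bound of Theorem \ref{thm.main} applies to them too. \qed

\end{document}
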